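# The exact failure exponent of two-dimensional random projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-dimensional random projection compresses an image $X$ to the $m\times m$ matrix $AXB^T$. Eftekhari, Babaie-Zadeh and Abrishami Moghaddam bounded the probability that this map distorts the norm of $X$ by $e^{-cm}$. Later concentration inequalities give the exponent up to constant factors. In this paper, the exponent is determined for every image, leading constant included, as an explicit function of the singular values. It is exact for Gaussian matrices and is also achieved by Bernoulli matrices. For large images with given singular values, no normalized random pair $(A,B)$ has a better guarantee. In particular, we obtain the optimal constant $c$, and we show that images of stable rank at least $m^2$ have the same exponent as under an unstructured Gaussian projection.

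**Keywords:** Random projection; Concentration of measure; Kronecker product; Large deviations

## 1. Introduction

High-dimensional data are often compressed before they are stored or compared. Random projection does this without looking at the data, and it nearly preserves the norm of any fixed signal with high probability [1,2]. For images, however, the conventional scheme (1D-RP) is expensive: $m^2$ measurements of an $n\times n$ image require a matrix with $m^2n^2$ entries. Two-dimensional random projection (2D-RP) computes $AXB^T$ instead, and stores only two $m\times n$ matrices.

The main theorem of Eftekhari, Babaie-Zadeh and Abrishami Moghaddam [3, Theorem 3] states that 2D-RP has distortion at most $\varepsilon$ on a fixed image, except with probability $e^{-c(\varepsilon)m}$. It assumes that the entries of $B\otimes A$ are sub-Gaussian, which excludes Gaussian factors. Treating the two factors in succession removes this assumption and gives an exponent of order $\varepsilon^2m$; see [4,5] for arguments of this kind. The strongest general bounds known to us are those of Adamczak and Wolff [7], which build on Latała [6]; see also [8] for tensor products. They determine the tail exponent of a Gaussian polynomial up to constant factors. Such a factor passes directly into the number of measurements. For 1D-RP the optimal constant is known [9], but we know of no corresponding result for 2D-RP.

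Here the exponent of 2D-RP is found up to a factor $1+o(1)$, uniformly in the image, the dimensions and the distortion. It is also shown to be optimal among all normalized projections of the form $AXB^T$.

Section 2 recalls the one-dimensional benchmark. Section 3 states the results, and Section 4 applies them to finite sets of images. Proofs are given in the appendices.

## 2. 1D random projection

We call a random matrix *admissible* if its entries are i.i.d., centered and sub-Gaussian, with variance one. This is the convention of [3] rescaled by $\sqrt n$. Standard Gaussian matrices and Bernoulli matrices (uniform $\pm1$ entries) are examples. Throughout,
$$h(x)=x-\ln(1+x),\qquad x\ge0 .$$
The following is the Chernoff bound for a chi-square variable, together with Cramér's theorem.

**Theorem 1** (classical; see [1]). *Let $D$ be a Gaussian matrix with $M$ rows, $x$ a unit vector and $\varepsilon\in(0,1)$. Then*
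$$\Pr\{|M^{-1}\|Dx\|_2^2-1|>\varepsilon\}\le 2e^{-Mh(\varepsilon)/2}.$$
*For fixed $\varepsilon$, the exponent is asymptotically exact as $M\to\infty$.*

With $m^2$ measurements, the benchmark exponent is therefore $m^2h(\varepsilon)/2$, whatever the signal.

## 3. 2D random projection

Let $X\in\mathbb R^{n\times n}$ satisfy $\|X\|_F=1$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be its squared singular values. For $A,B\in\mathbb R^{m\times n}$, put
$$Q=\frac{\|AXB^T\|_F^2}{m^2},\qquad r=\frac1{\lambda_1},\qquad \kappa=\sum_i\lambda_i^2 .$$
The number $r$ is the stable rank of $X$. The projection *fails* if $|Q-1|>\varepsilon$. This is the event studied in the proof in [3], and outside it $|\sqrt Q-1|\le\varepsilon$ as well. Define
$$\Lambda(t)=-\frac12\sum_i\ln(1-t^2\lambda_i),\qquad \Lambda^*(y)=\sup_{0\le t<\sqrt r}\{ty-\Lambda(t)\}.$$

**Definition 1.** For nonnegative $a=(a_i)$, $b$ and $\eta$, let
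$$\operatorname{gain}=\sum_i\lambda_i(2a_i+a_i^2)+b+\eta,\qquad
\operatorname{cost}=m\sum_i h(a_i)+\frac{m^2}2h(b)+\Lambda^*(m\sqrt\eta).$$
The *failure exponent* $R=R(X,m,\varepsilon)$ is the least cost of a triple $(a,b,\eta)$ with gain at least $\varepsilon$.

The three variables describe three ways to fail. Both factors may stretch the $i$th singular vectors, by $1+a_i$ in squared length. All measurements may grow together, as in 1D-RP, adding energy $b$. Finally, a single direction of the projected image may collect energy $\eta$. The last effect resembles condensation in large deviations of sums [11].

Our main result states that these three mechanisms account for the whole exponent.

**Theorem 2.** *For every $\delta\in(0,1)$ there is $R_0$, depending only on $\delta$, such that the following holds for all $m,n,X$ and $\varepsilon\in(0,1)$ with $R\ge R_0$. Let $A$ and $B$ be independent.*

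*(a) If $A,B$ are Gaussian or Bernoulli, then $\Pr\{|Q-1|>\varepsilon\}\le e^{-(1-\delta)R}$.*

*(b) If $A,B$ are Gaussian, then $\Pr\{Q>1+\varepsilon\}\ge e^{-(1+\delta)R}$.*

One might hope to do better with other distributions, or with dependent factors. The next theorem excludes this.

**Theorem 3.** *Fix $\delta,\varepsilon\in(0,1)$, $m$, and a finite list of singular values for which $R\ge R_0(\delta)$. The following holds for all sufficiently large $n$. If $(A,B)$ is any random pair of $m\times n$ matrices with*
$$\Pr\{\|A\|_F\|B\|_F\ge mn\}\ge1/5,\tag{1}$$
*then some image with these singular values has $\Pr\{Q>1+\varepsilon\}\ge e^{-(1+\delta)R}$.*

Condition (1) only fixes the scale, since shrinking the map would trade one tail against the other. Orthoprojectors multiplied by $\sqrt n$ satisfy it. So does every pair of independent admissible matrices for large $n$, by the central limit theorem.

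For general admissible matrices, $R$ is still a valid exponent up to a constant.

**Proposition 4.** *Let $R_*=\min\{\varepsilon^2m^2,\ \varepsilon^2m/\kappa,\ m\sqrt{\varepsilon r}\}$. Then $c_1R_*\le R\le R_*$ for an absolute constant $c_1>0$. For independent admissible $A,B$, the failure probability is at most $4e^{-c_2R}$, where $c_2>0$ depends only on the sub-Gaussian constants.*

Since $R_*\ge\varepsilon^2m$, this contains [3, Theorem 3] without its assumption on $B\otimes A$. Bounds of this precision also follow from the general theory in [7]. The new content lies in Theorems 2 and 3, where the unspecified constant is removed. Several cases have closed forms.

**Corollary 5.** *Let $m\to\infty$, with $\varepsilon\in(0,1)$ fixed in (a)–(c).*

*(a) The infimum of $R$ over all images is $(1+o(1))\,c_*(\varepsilon)m$, and rank-one images attain this value, where*
$$c_*(\varepsilon)=\sqrt{1+\varepsilon}-1-\tfrac12\ln(1+\varepsilon).$$

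*(b) If $r\to\infty$ and $r=o(m^2)$, then $R\sim m\sqrt{\varepsilon r}$.*

*(c) If $r\ge m^2$, then $R\sim m^2h(\varepsilon)/2$.*

*(d) If $\varepsilon\to0$ and $\varepsilon^3=o(r(\kappa+1/m)^2)$, then $R\sim m\varepsilon^2/(8\kappa+4/m)$.*

Thus $c_*(\varepsilon)$, which is about $\varepsilon^2/8$ for small $\varepsilon$, is the optimal asymptotic constant in the bound $e^{-cm}$. Table 1 summarizes the comparison.

**Table 1.** Failure exponents for $m^2$ measurements and fixed $\varepsilon$.

| Scheme and images | $-\ln\Pr\{\text{failure}\}$ |
|---|---|
| Gaussian 1D-RP, any image | $\sim m^2h(\varepsilon)/2$ |
| 2D-RP, bound of [3] | at least $c(\varepsilon)m$ |
| Gaussian 2D-RP, any image | $\sim R$ |
| Gaussian 2D-RP, worst image | $\sim c_*(\varepsilon)m$ |
| Gaussian 2D-RP, $1\ll r\ll m^2$ | $\sim m\sqrt{\varepsilon r}$ |
| Gaussian 2D-RP, $r\ge m^2$ | $\sim m^2h(\varepsilon)/2$ |

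## 4. Application to finite sets of images

Compressive classification, as studied in [3], relies on preserving the distances within a database of $N$ images. Let $R_{\min}\ge R_0(\delta)$ be the least exponent of their normalized pairwise differences. By Theorem 2 and the union bound, Gaussian or Bernoulli 2D-RP preserves all squared distances within $1\pm\varepsilon$, except with probability $N^2e^{-(1-\delta)R_{\min}}$.

For fixed $\varepsilon$ and $N\to\infty$, it follows that $m=(2+o(1))\ln N/c_*(\varepsilon)$ suffices for every database. If all differences have stable rank at least $m^2$, then $m^2=(4+o(1))\ln N/h(\varepsilon)$ suffices. This is the same number of measurements that Theorem 1 and the union bound require for 1D-RP.

## 5. Conclusions

The failure exponent of Gaussian 2D-RP was determined for every image. Bernoulli factors achieve the same exponent, and no normalized two-sided projection improves on it for all large images with a given spectrum. Our proof does not give an explicit value of $R_0(\delta)$. It also does not identify the exact exponent for other sub-Gaussian distributions, which by Theorem 3 cannot be larger in the worst case over singular vectors.

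## Appendix A. Auxiliary results

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product. Constants $C,c>0$ may change between occurrences. Put
$$\rho=\sqrt{R/m},\qquad \omega=\sqrt{\kappa+1/m}.$$
For an index $k\ge0$, put
$$\kappa'=\sum_{i\le k}\lambda_i^2,\qquad \kappa''=\sum_{i>k}\lambda_i^2,\qquad \mu=\sum_{i>k}\lambda_i,\qquad \omega''=\sqrt{\kappa''+1/m}.$$

### A.1. Properties of the exponent

The ratio $h(x)/x^2$ is nonincreasing, and
$$h(x)\le x^2/2,\qquad x\le\sqrt{2h(x)}+h(x).\tag{2}$$
The second inequality, familiar from [13], follows from $e^z\ge1+z+z^2/2$ for $z\ge 0$.

The power series of $\Lambda$ gives $\Lambda(st)\ge s^2\Lambda(t)$ for $s\ge1$. Hence $\Lambda^*(y)/y^2$ is also nonincreasing, and
$$\Lambda^*\Big(\big(\textstyle\sum_j y_j^2\big)^{1/2}\Big)\le\sum_j\Lambda^*(y_j).\tag{3}$$
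Multiplying a triple by $s\ge1$ multiplies its gain by at least $s$ and its cost by at most $s^2$. Therefore
$$R(X,m,s\varepsilon)\le s^2R(X,m,\varepsilon).\tag{4}$$
Taking $a_i=\beta\lambda_i$, $b=\beta/m$ and $\eta=0$ with $\beta=\varepsilon/(2\kappa+1/m)$, or taking $\eta=\varepsilon$ alone, gives
$$R\le\frac{m\varepsilon^2}{4(2\kappa+1/m)},\qquad R\le m\sqrt{\varepsilon r}.\tag{5}$$
In particular,
$$\lambda_1\rho\le\omega\rho\le\varepsilon,\qquad \lambda_1\rho^4\le\varepsilon,\qquad \rho^2/m\le\varepsilon\sqrt R/m.\tag{6}$$
Finally, let $u=m\sum_{i>k}h(a_i)+m^2h(b)/2$. By (2) and the Cauchy–Schwarz inequality,
$$\sum_{i>k}\lambda_i(2a_i+a_i^2)+b\le2\sqrt{\Big(2\kappa''+\frac1m\Big)\frac um}+h(b)+\lambda_{k+1}\sum_{i>k}\big(6h(a_i)+2h(a_i)^2\big).\tag{7}$$
If $b=0$, the factor $2\kappa''+1/m$ may be replaced by $2\kappa''$.

### A.2. Quadratic forms

**Lemma 1.** *Let $\xi$ be a standard Gaussian or Bernoulli vector and $T\succeq0$. Then*
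$$\mathbb Ee^{\xi^TT\xi/2}\le\det(I-T)^{-1/2}\quad\text{if }\|T\|<1,\tag{8}$$
$$\mathbb Ee^{-\xi^TT\xi/2}\le\exp\big(-\tfrac12\operatorname{tr}T+\tfrac14\|T\|_F^2\big).\tag{9}$$

Inequality (8) is known [14]. A Gaussian comparison with coordinate-dependent variances, related to the one below, appears in [15]. The bound there has an operator-norm scale term, which we need to avoid in (9).

*Proof.* For (8), write $e^{\xi^TT\xi/2}=\mathbb E_ge^{\langle T^{1/2}g,\xi\rangle}$ with $g$ standard Gaussian, and use $\mathbb Ee^{\langle z,\xi\rangle}\le e^{|z|^2/2}$. For Gaussian $\xi$, (9) follows from $\ln(1+x)\ge x-x^2/2$.

Let $\xi$ be Bernoulli. Define $\alpha_i\ge0$ by $T_{ii}=3\alpha_i(1+\alpha_i)/(1+3\alpha_i)$, and put $\gamma_i=1/(1+\alpha_i)$. The convex conjugate of $\ln\cosh$ is at least $y^2/2+y^4/12$ on $[-1,1]$ and is infinite elsewhere. Using $zy\le\gamma_iz^2/2+y^2/(2\gamma_i)$, we get
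$$\ln\cosh z\le\frac{\gamma_iz^2}2+\max_{0\le w\le1}\Big(\frac{\alpha_iw}2-\frac{w^2}{12}\Big)\le\frac{\gamma_iz^2}2+\frac{T_{ii}^2}4.\tag{10}$$
To check the last step, suppose first that $\alpha_i\le1/3$. Then the maximum is $3\alpha_i^2/4$ and $T_{ii}\ge2\alpha_i$. Otherwise the maximum is $\alpha_i/2-1/12\le(\alpha_i+1/3)^2/4$, and $T_{ii}\ge\alpha_i+1/3$.

Let $T_0=\operatorname{diag}(T)-T$. The form $\xi^TT_0\xi$ is affine in each coordinate. So (10) allows us to replace the $\xi_i$, one at a time, by independent $\mathcal N(0,\gamma_i)$ variables:
$$\mathbb Ee^{\xi^TT_0\xi/2}\le e^{\sum_iT_{ii}^2/4}\det(I-K)^{-1/2},\qquad K_{ij}=\sqrt{\gamma_i\gamma_j}\,(T_0)_{ij}.$$
Here $K\preceq\operatorname{diag}(\theta_i)\prec I$, where $\theta_i=\gamma_iT_{ii}=3\alpha_i/(1+3\alpha_i)$. Since $\operatorname{tr}K=0$,
$$-\ln\det(I-K)=\int_0^1s\operatorname{tr}[K(I-sK)^{-1}K]\,ds\le\sum_i(K^2)_{ii}\int_0^1\frac{s\,ds}{1-s\theta_i}.$$
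The last integral is at most $1/2+\theta_i/(3(1-\theta_i))=1/2+\alpha_i$. Symmetrizing in $i,j$ bounds the right side by
$$\frac12\sum_{i\ne j}T_{ij}^2\frac{1+\alpha_i+\alpha_j}{(1+\alpha_i)(1+\alpha_j)}\le\frac12\sum_{i\ne j}T_{ij}^2 .$$
As $\xi^TT\xi=\operatorname{tr}T-\xi^TT_0\xi$, this proves (9). □

### A.3. The first factor

We use two standard facts. Each holds with probability at least $1-e^{-v}$ for $v\ge1$.

- The Hanson–Wright inequality [16]: if $\xi$ has independent, centered, unit-variance sub-Gaussian coordinates, then $|\xi^TT\xi-\operatorname{tr}T|\le C(\sqrt v\|T\|_F+v\|T\|)$.
- Convex concentration [17]: a convex $1$-Lipschitz function of a Gaussian or Bernoulli vector exceeds its mean by at most $C\sqrt v$.

Let $A$ be Gaussian or Bernoulli, and let $S=AXX^TA^T$ have eigenvalues $s_1\ge\dots\ge s_m$. Each of the following holds with probability at least $1-e^{-v}$:
$$\|S-I\|\le C\big(\sqrt{\kappa(m+v)}+\lambda_1(m+v)\big),\tag{11}$$
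$$\|S\|^{1/2}\le1+C\sqrt{\lambda_1(m+v)},\tag{12}$$
$$\|S\|_F^{1/2}\le\sqrt{(m+1)\omega}+C\sqrt{\lambda_1v},\tag{13}$$
$$s_k^{1/2}\le1+C\sqrt{\lambda_1(m+v/k)}.\tag{14}$$

For (11), apply Hanson–Wright to $\xi=A^Te$, with $e$ ranging over a $1/4$-net of the unit sphere of size at most $9^m$. Since $\kappa\le\lambda_1$, (12) follows. Next, $\|S\|_F^{1/2}$ and $(s_1+\dots+s_k)^{1/2}$ are convex $\sqrt{\lambda_1}$-Lipschitz functions of $A$. Their means are controlled by
$$\mathbb E\|S\|_F^2\le m(1+2\kappa)+m(m-1)\kappa\le(m+1)^2\omega^2$$
and by (12), respectively. This gives (13) and (14). The same proofs give (12) and (13) when $\|X\|_F\le1$.

### A.4. Three regimes

To prove Theorem 2, it suffices to consider an arbitrary sequence of instances with $R\to\infty$. Then $m\to\infty$ by (5). After passing to a subsequence, one of the following holds.

- **Regime I:** $\rho$ is bounded.
- **Regime II:** $\rho\to\infty$ and $R=o(m^2)$.
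- **Regime III:** $R\ge cm^2$. Here $\rho\asymp\sqrt m$, $\varepsilon\asymp1$ and $\lambda_1=O(m^{-2})$, by (6).

In Regime I, choose $1\le k\le R^{1/3}$ with $k\lambda_{k+1}^2\le3\kappa/\ln R$. Such a $k$ exists, since otherwise summing $\lambda_{k+1}^2$ over this range would give more than $\kappa$. In Regimes II and III, let $k=\lceil\rho\rceil$. In all cases $k=o(m)$, and (6) gives
$$\lambda_{k+1}(\rho^2+\rho^3+\rho^4/k)=o(\varepsilon);\qquad \rho^2/m=o(\varepsilon)\ \text{ in Regimes I and II}.\tag{15}$$

Pad $X$ with zeros if necessary. Write $X=X'+X''$, where $X'$ consists of the first $k$ terms of the singular value decomposition. Then $S=S'+S''$, with $S'=AX'X'^TA^T$ and $S''=AX''X''^TA^T$. Let $U$ contain the first $k$ left singular vectors, and put
$$P=U^TA^TAU/m,\qquad \Sigma=\operatorname{diag}(\sqrt{\lambda_i})_{i\le k}.$$
The first $k$ eigenvalues $s_j'$ of $S'$ are those of $m\Sigma P\Sigma$, and the others vanish. Weyl's inequalities give
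$$s_j\le s_j'+\|S''\|,\qquad \sum_{j>k}s_j^2\le\|S''\|_F^2.\tag{16}$$

**Lemma 2.** *There is an event $\mathcal G$, determined by $A$, with $\Pr(\mathcal G^c)\le e^{-3R}$, on which the following hold uniformly.*

*(i) $\|S''\|_F\le m\omega''+o(m\varepsilon/\rho)$.*

*(ii) In Regime I, $\sqrt k\,\|S''\|=o(m\varepsilon/\rho)$ and $\|P-I\|\le C\rho$.*

*(iii) In Regimes II and III, $\|S\|_F\le m\omega+o(m\varepsilon/\rho)$ and $\|S-I\|\le C(\sqrt{\kappa R}+\lambda_1R)$.*

*(iv) In Regimes I and II, $s_{k+1}=o(m\varepsilon/\rho^2)$. In Regime III, $s_{k+1}\le1+o(1)$.*

*Proof.* Take $v=4R$. Apply (11)–(14) to $X$, and (12)–(13) to $X''$.

Part (i) follows by squaring (13), because $\omega''\le\varepsilon/\rho$ and $\lambda_{k+1}R=o(m\varepsilon/\rho)$. Part (iii) follows in the same way and from (11), since $\lambda_1\rho^3=o(\varepsilon)$ and $m\le R$ in those regimes.

In Regime I, (12) gives $\sqrt k\|S''\|\le C\sqrt k(1+m\lambda_{k+1})=o(m\omega)$. Hanson–Wright and a net in $\mathbb R^k$ give $\|P-I\|\le C(\sqrt{(k+v)/m}+(k+v)/m)\le C\rho$, except with probability $e^{-v}$. This proves (ii).

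Part (iv) follows from (ii) and (16) in Regime I. In Regime II, (14) gives $s_{k+1}\rho^2/m\le C(\rho^2/m+\lambda_1\rho^3)=o(\varepsilon)$. In Regime III, use (14) and $\lambda_1(m+v/k)\to0$. □

## Appendix B. Proof of Theorem 2(a)

We work along the sequence of Section A.4. As in [2,12], Bernoulli matrices are handled through Gaussian bounds on Laplace transforms.

Call a function $\ell(A)$ a *test* if $\mathbb Ee^{\ell(A)}\le1$. For each tail we construct $J(A),L(A)\ge0$ with three properties.

- **(P1)** Given $A$, the tail has probability at most $e^{-J}$.
- **(P2)** Some deterministic family of $e^{o(R)}$ tests has maximum at least $\min(L,R)-o(R)$ on $\mathcal G$.
- **(P3)** $J+L\ge(1-o(1))R$ on $\mathcal G$.

The tail probability is then at most
$$e^{-3R}+e^{-(1-o(1))R}\sum_\ell\mathbb Ee^{\ell(A)}\le e^{-(1-o(1))R},$$
as required. In checking (P3) we may assume that $J,L\le R$.

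The following *rounding rule* will be used for (P2). Consider $\tau Z-\psi(\tau)$ for $\tau\ge0$, where $\psi$ is smooth and convex with $\psi(0)=0$. Suppose that $\chi(\tau)=\tau\psi'(\tau)-\psi(\tau)$ increases from $0$ to $\infty$. If $\tau_*$ is the maximizer, the maximum is $\chi(\tau_*)$, and the value at any $\tau\le\tau_*$ is at least $\chi(\tau)$. Hence one of the points with $\chi(\tau)\in\{0,1,\dots,\lfloor R\rfloor\}$ gives at least $\min(\chi(\tau_*),R)-1$. These points do not depend on $Z$.

### B.1. Upper tail: conditioning on $A$

If $S=0$, the upper tail is impossible and we set $J=\infty$. Otherwise, take the least $\theta\in[0,1/s_1)$ for which the numbers $1+x_j=(1-\theta s_j)^{-1}$ satisfy
$$\frac1m\sum_js_j(1+x_j)\ge1+\varepsilon.\tag{17}$$
Then $x_1\ge x_2\ge\dots\ge0$, and equality holds in (17) if $\theta>0$. By (8),
$$\mathbb E_Be^{\theta m^2Q/2}\le\prod_j(1+x_j)^{m/2}.$$
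Since $\theta s_j(1+x_j)=x_j$, Markov's inequality gives (P1) with
$$J=\frac m2\sum_jh(x_j).$$
When $J\le R$, (2) gives $|x|\le2\rho+2\rho^2$.

Let $J''=\frac m2\sum_{j>k}h(x_j)$. We claim that on $\mathcal G\cap\{J\le R\}$ there are $b\ge0$ and $q_i\ge0$, $i>k$, with
$$\frac1m\sum_{j>k}s_jx_j\le\sum_{i>k}\lambda_iq_i+b+o(\varepsilon),\qquad \frac m2\sum_{i>k}h(q_i)+\frac{m^2}2h(b)\le J''.\tag{18}$$
In Regimes I and II, (2), (16) and Lemma 2 give
$$\frac1m\sum_{j>k}s_jx_j\le\frac{2\|S''\|_F}m\sqrt{\frac{J''}m}+\frac{2s_{k+1}J''}{m^2}\le2\omega''\sqrt{\frac{J''}m}+o(\varepsilon).$$
Take $q_i=\beta\lambda_i$ and $b=\beta/m$, with $\beta=2\sqrt{J''/m}/\omega''$. The first part of (18) is then immediate, and the second follows from $h(x)\le x^2/2$.

In Regime III, take $q_i=0$ and $b=m^{-1}\sum_{j>k}x_j$. Jensen's inequality gives the second part of (18), so $b=O(1)$. The first part follows from $s_{k+1}\le1+o(1)$.

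In the next two subsections we find $p_i\ge0$, the remaining $q_i\ge0$, and $\eta\ge0$ such that
$$\sum_i\lambda_i\big((1+p_i)(1+q_i)-1\big)+b+\eta\ge(1-o(1))\varepsilon,\tag{19}$$
$$\frac m2\sum_i\big(h(p_i)+h(q_i)\big)+\frac{m^2}2h(b)+\Lambda^*(m\sqrt\eta)\le J+L+o(R).\tag{20}$$
These imply (P3). Indeed, put $1+a_i=\sqrt{(1+p_i)(1+q_i)}$. The arithmetic–geometric mean inequality gives $2h(a_i)\le h(p_i)+h(q_i)$. So $(a,b,\eta)$ has gain at least $(1-o(1))\varepsilon$ and cost at most $J+L+o(R)$, and (4) applies.

### B.2. Upper tail in Regime I

Apply (8) to the rows of $A$, with $T=UDU^T+\tau X''X''^T$. For $0\preceq D\prec I$ and $0\le\tau<1/\lambda_{k+1}$, this shows that
$$\ell=\frac m2\big[\langle D,P\rangle+\ln\det(I-D)\big]+\frac12\Big[\tau\operatorname{tr}S''+m\sum_{i>k}\ln(1-\tau\lambda_i)\Big]$$
is a test. If $X''=0$, take $\tau=0$. Let $L$ be the maximum of $\ell$.

The maximizing $D$ satisfies $(I-D)^{-1}=I+(P-I)_+$, where the subscript denotes the positive part. Let $p_1\ge\dots\ge p_k$ be the eigenvalues of $(P-I)_+$. For $i>k$, let $1+p_i=(1-\tau\lambda_i)^{-1}$ at the maximizing $\tau$. Then
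$$L=\frac m2\sum_ih(p_i),\qquad \frac{\operatorname{tr}S''}m\le\sum_{i>k}\lambda_i(1+p_i).$$

On $\mathcal G$, the maximizing $D$ lies in the convex set $0\preceq D\preceq C\rho(1+C\rho)^{-1}I$. On this set the gradient $\frac m2(P-(I-D)^{-1})$ has operator norm $O(m\rho)$. An operator-norm net of mesh $\rho/R$ has at most $(CR)^{k^2}=e^{o(R)}$ points, and moving $D$ to the net changes $\ell$ by $O(k)$. With the rounding rule for $\tau$, this proves (P2).

Horn's inequality for singular values of products [19] gives
$$\sum_{j\le l}s_j'\le m\sum_{j\le l}\lambda_j(1+p_j)\qquad(l\le k).$$
As the $x_j$ decrease, summation by parts yields
$$\sum_{j\le k}s_j'(1+x_j)\le m\sum_{j\le k}\lambda_j(1+p_j)(1+x_j).$$
Moreover, by (16),
$$\sum_js_j(1+x_j)\le\sum_{j\le k}s_j'(1+x_j)+\operatorname{tr}S''+\sum_{j>k}s_jx_j+\sqrt k\,\|S''\|\,|x|.$$
The last term is $o(m\varepsilon)$ by Lemma 2(ii). Set $q_j=x_j$ for $j\le k$, and $\eta=0$. Now (19) and (20) follow from (17) and (18).

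### B.3. Upper tail in Regimes II and III

Put $\psi(\tau)=\Lambda(\sqrt\tau)$ and $\Gamma(s)=\max_{0\le\tau<r}\{\tau s/2-\psi(\tau)\}$. Let $\bar s$ be the mean of $s_{k+1},\dots,s_m$, and define
$$L=\sum_{j\le k}\Gamma(s_j)+(m-k)\Gamma(\bar s).$$
For orthonormal $e_1,\dots,e_k\in\mathbb R^m$ and $\tau_0,\dots,\tau_k\in[0,r)$, let
$$W=\tau_0I+\sum_{j=1}^k(\tau_j-\tau_0)e_je_j^T.$$
By (8) with $T=XX^T\otimes W$, the function
$$\ell=\tfrac12\langle W,S\rangle-\sum_{j=1}^k\psi(\tau_j)-(m-k)\psi(\tau_0)$$
is a test. If the $e_j$ are the leading eigenvectors of $S$, rounding each of the $k+1$ parameters gives $\ell\ge\min(L,R)-k-1$.

Since $\tau\psi'(\tau)-\psi(\tau)\ge\kappa\tau^2/4$, each rounded parameter is at most $\min(r,2\sqrt{R/\kappa})$. Hence $\tau_j\|S-I\|=O(R)$ by Lemma 2(iii). Now move $(e_j)$ to a net of orthonormal frames with mesh $\rho^{-2}$ in the metric $\max_j|e_j-\tilde e_j|$. The trace of $W$ is unchanged, so only $\langle W,S-I\rangle$ changes, and it changes by $O(kR/\rho^2)=o(R)$. The number of tests is at most $(3\rho^2)^{km}(R+1)^{k+1}=e^{o(R)}$. This proves (P2).

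For all $i$, let $1+p_i=(1-\tau\lambda_i)^{-1}$, with $\tau$ the maximizer for $\Gamma(\bar s)$. Then
$$\bar s\le1+\sum_i\lambda_ip_i,\qquad \frac m2\sum_ih(p_i)=m\Gamma(\bar s)\le(m-k)\Gamma(\bar s)+o(R).$$
For $j\le k$, put $q_j=0$ and $y_j=\sqrt{ms_j(1+x_j)}$. Let $\eta=m^{-2}\sum_{j\le k}y_j^2$. Then (19) follows from (17) and (18).

For every $t$ we have $ty_j\le t^2s_j/2+m(1+x_j)/2$. Therefore
$$\Lambda^*(y_j)\le\Gamma(s_j)+\frac m2h(x_j)+\frac m2\big(1+\ln(1+x_j)\big).$$
Summed over $j\le k$, the last term contributes $O(km\ln\rho)=o(R)$. Together with (3) and (18), this gives (20).

### B.4. Lower tail

Take the least $\theta\ge0$ for which $x_j=\min(\theta s_j,1)$ satisfies
$$\frac1m\sum_js_j(1-x_j)\le1-\varepsilon.\tag{21}$$
Truncate the eigenvalues of $\theta X^TA^TAX$ at one, and apply (9) to the rows of $B$. This gives
$$\mathbb E_Be^{-\theta m^2Q/2}\le\exp\Big(-\frac m2\sum_jx_j+\frac m4|x|^2\Big).$$
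Since $\theta s_j(1-x_j)=x_j(1-x_j)$, Markov's inequality gives (P1) with $J=m|x|^2/4$.

Consider Regime I. Applying (9) to the rows of $A$ shows that, for $D\succeq0$ and $\tau\ge0$,
$$\ell=\frac m2\langle D,I-P\rangle-\frac m4\|D\|_F^2+\frac\tau2(m\mu-\operatorname{tr}S'')-\frac m4\tau^2\kappa''$$
is a test. Its maximum is
$$L=\frac m4\Big(\|D\|_F^2+\frac{\Delta^2}{\kappa''}\Big),\qquad\text{where } D=(I-P)_+,\quad\Delta=(\mu-\operatorname{tr}S''/m)_+ .$$
The second term is omitted if $X''=0$. Property (P2) follows as in Section B.2, from a net of $\{0\preceq D\preceq C\rho I\}$ and the rounding rule.

Let $\nu_j$ be the ordered eigenvalues of $\Sigma(I-D)\Sigma$. Since $I-D\preceq P$ and $I-D\preceq I$,
$$\nu_j\le s_j'/m,\qquad \nu_j\le\lambda_j,\qquad \sum_j\nu_j\ge1-\mu-\sqrt{\kappa'}\,\|D\|_F.$$
Split $x=(x',x'')$ after coordinate $k$. Using (16), Lemma 2, $0\le x_j\le1$ and $|x|\le2\rho$, we obtain
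$$\frac1m\sum_js_j(1-x_j)\ge\sum_{j\le k}\nu_j(1-x_j)+\mu-\Delta-\omega''|x''|-o(\varepsilon).$$
With (21) and the Cauchy–Schwarz inequality, this yields
$$(1-o(1))\varepsilon\le\sqrt{\kappa'}\big(\|D\|_F+|x'|\big)+\Delta+\omega''|x''|\le2\sqrt{\Big(2\kappa+\frac1m\Big)\frac{J+L}m}.$$
By (5), this is (P3).

In Regimes II and III, use the same argument with $k=0$. The matrices $D$ and $P$ are then absent, and Lemma 2(iii) supplies the bound on $\|S\|_F$. □

## Appendix C. Proof of Theorems 2(b) and 3

We first record a change-of-measure bound.

**Lemma 3.** *Let $g$ be a standard Gaussian vector, $H\succeq0$, $u=\frac12\operatorname{tr}h(H)$ and $\delta>0$. There is a centered random vector $\xi$ with covariance $I+H$ such that every polynomial $f$ of degree at most four satisfies*
$$\Pr\{f(g)\ge\mathbb Ef(\xi)\}\ge c_\delta e^{-(1+\delta)u}.$$
*Here $c_\delta>0$ depends only on $\delta$. If $H$ is diagonal, the coordinates of $\xi$ are independent.*

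*Proof.* By rotation, assume $H=\operatorname{diag}(v_i)$. Choose $K$ so that $v\le(1+\delta/2)h(v)$ for $v>K$. Put $\xi_i=\sqrt{1+v_i}\,g_i$ if $v_i\le K$. Otherwise put $\xi_i=g_i\pm\sqrt{v_i}$, with independent uniform signs.

For some choice of the signs, the conditional law $\nu$ of $\xi$ satisfies $\mathbb E_\nu f\ge\mathbb Ef(\xi)$. This law is Gaussian. Hypercontractivity [20] gives $\mathbb E_\nu Z^4\le9^4(\mathbb E_\nu Z^2)^2$ for $Z=f-\mathbb E_\nu f$. By Hölder's inequality, $\nu\{Z\ge0\}\ge c_0=9^{-4}/4$.

Under $\nu$, the logarithm of the density of $\nu$ with respect to the law of $g$ has mean at most $(1+\delta/2)u$. Its variance is
$$\sum_{v_i\le K}v_i^2/2+\sum_{v_i>K}v_i\le C_\delta u.$$
By Chebyshev's inequality, this logarithm is at most $(1+\delta)u+C'_\delta$ outside a set of $\nu$-measure $c_0/2$. Changing measure on the rest of $\{Z\ge0\}$ proves the lemma. □

Let $G,G'$ be independent Gaussian matrices with $m$ rows. Put $z_j=(\sqrt{\lambda_i}G_{ji})_i$, and let $g_l'$ be the rows of $G'$. For probability vectors $d,d'\in\mathbb R^m$, define
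$$Q_{d,d'}=\sum_{j,l}d_jd_l'\langle z_j,g_l'\rangle^2 .$$

**Lemma 4.** *If $R\ge R_0(\delta)$, then $\Pr\{Q_{d,d'}>1+\varepsilon\}\ge e^{-(1+\delta)R}$ for all $d,d'$.*

*Proof.* Work along a sequence as in Section A.4, allowing $d,d'$ to vary. Lemma 2 applies with $G$ in place of $A$ and $X$ diagonal. Relabel the rows so that $d_1,d_1'\ge1/m$.

Fix $\delta\le1/4$, and take an optimal triple $(a,b,\eta)$ for the level $(1+\delta)\varepsilon$. By (4), its cost is at most $(1+\delta)^2R\le2R$. We may sort the $a_i$ in decreasing order, so that $h(a_i)\le2\rho^2/k$ for $i>k$.

*Choice of parameters.* Let $t$ solve $\Lambda'(t)=m\sqrt\eta$. Put
$$1+\pi_i=(1-t^2\lambda_i)^{-1},\qquad s=\sum_i\lambda_i(1+\pi_i),\qquad \zeta=t^2s.$$
Since $\Lambda'(t)=ts$,
$$\zeta s=m^2\eta,\qquad \Lambda^*(m\sqrt\eta)=\tfrac12\sum_ih(\pi_i)+\tfrac12\zeta.\tag{22}$$

Let $u=m\sum_{i>k}h(a_i)+m^2h(b)/2$. In Regimes I and II, (7) and (15) give
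$$\sum_{i>k}\lambda_i(2a_i+a_i^2)+b\le\phi+o(\varepsilon),\qquad \phi=2\sqrt{(2\kappa''+1/m)u/m}.$$
Put $\beta=4u/(m\phi)$ if $\phi>\delta\varepsilon/2$, and $\beta=0$ otherwise. Then
$$\beta(2\kappa''+1/m)\ge\phi-\frac{\delta\varepsilon}2,\qquad \frac m4\beta^2(2\kappa''+1/m)\le u,\qquad \beta=O(\rho^2/\varepsilon).\tag{23}$$
In Regime III, put $\beta=0$. There $b=O(1)$, and $\sum_{i>k}\lambda_i(2a_i+a_i^2)=o(\varepsilon)$ by the remark after (7).

Let $z_j''$ consist of the coordinates $i>k$ of $z_j$. Define $H=\operatorname{diag}(a_1,\dots,a_k)\oplus H''$, where
$$H''=\frac\beta m\sum_jz_j''z_j''^T\ \text{ in Regimes I and II},\qquad H''=b\Pi\ \text{ in Regime III}.$$
Here $\Pi$ is the orthogonal projection onto the span of the $z_j''$. With $M=\sum_jd_jz_jz_j^T$, put
$$f(G)=\langle I+H,M\rangle+\zeta|z_1|^2/m^2 .$$
This is a polynomial of degree at most four in every regime, because $\Pi z_j''=z_j''$.

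*The first factor.* Let $p_i=a_i$ for $i\le k$ and $p_i=\beta\lambda_i$ for $i>k$. Apply Lemma 3 to $G$, with independent entries of variance $1+\max(p_i,\pi_i)$ in the first row and $1+p_i$ in the other rows. The corresponding value of $u$ in that lemma is at most
$$u_1=\frac m2\sum_{i\le k}h(a_i)+\frac m4\beta^2\kappa''+\frac12\sum_ih(\pi_i).$$
Under the law of $\xi$ we have $\mathbb E|z_1|^2\ge s$, $\mathbb E|z_j''|^4\ge\mu^2$, and $\mathbb E\langle z_j'',z_l''\rangle^2\ge\kappa''$ for $j\ne l$. In Regimes I and II it follows that
$$\mathbb Ef(\xi)\ge1+\sum_{i\le k}\lambda_i(2a_i+a_i^2)+\beta\kappa''+\frac\beta m\big(\mu^2+(m-1)\kappa''\big)+\eta .$$
Since $1-\mu\le\sqrt{k\kappa}$ and $k=o(m)$, the terms containing $\beta$ sum to at least $\beta(2\kappa''+1/m)-o(\beta\omega^2)$. The error is $o(\varepsilon)$ by (6) and (23). In Regime III, those terms are replaced by $b\mu=b-o(\varepsilon)$. Thus, in all regimes and far enough along the sequence,
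$$\mathbb Ef(\xi)\ge1+(1+\delta/2)\varepsilon-o(\varepsilon)>1+\varepsilon.$$
Also $(1+\delta)u_1\le(1+\delta)^3R\le2R$. Hence
$$\Pr\big(\{f(G)>1+\varepsilon\}\cap\mathcal G\big)\ge c_\delta e^{-(1+\delta)u_1}-e^{-3R}\ge\tfrac12c_\delta e^{-(1+\delta)u_1}.\tag{24}$$

*The second factor.* Fix $G$ in this event, and let $e=z_1/|z_1|$. Apply Lemma 3 to $G'$ with block diagonal covariance. The block is $I+H+\zeta ee^T$ for the first row and $I+H$ for the others. The new mean of $Q_{d,d'}$ is
$$\langle I+H,M\rangle+d_1'\zeta\,e^TMe\ge f(G)>1+\varepsilon.$$
By monotonicity of the determinant, $\operatorname{tr}h(H+\zeta ee^T)\le\operatorname{tr}h(H)+\zeta$. So the conditional probability of $Q_{d,d'}>1+\varepsilon$ is at least $c_\delta e^{-(1+\delta)u_2}$, where
$$u_2=\frac m2\sum_{i\le k}h(a_i)+\frac m2\operatorname{tr}h(H'')+\frac\zeta2 .$$
In Regimes I and II, Lemma 2(i) and (23) bound the middle term by
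$$\frac{\beta^2}{4m}\|S''\|_F^2\le\frac m4\big(\beta\omega''+o(\rho)\big)^2\le\frac m4\beta^2(\kappa''+1/m)+o(R).$$
In Regime III, that term is at most $m^2h(b)/2\le u$.

By (22) and (23), $u_1+u_2$ is at most the cost of the triple plus $o(R)$, uniformly on $\mathcal G$. With (24), this gives
$$\Pr\{Q_{d,d'}>1+\varepsilon\}\ge e^{-(1+\delta)^3R-o(R)}.$$
Since $\delta$ was arbitrary, the lemma follows. □

*Proof of Theorem 2(b).* By rotation invariance, $Q$ has the law of $Q_{d,d'}$ with uniform weights. □

*Proof of Theorem 3.* We average over the orientation of the signal, as is done for 1D-RP in [9,10]. Let $X=V\operatorname{diag}(\sqrt{\lambda_i})V'^T$, where $V,V'$ are independent uniformly random orthonormal frames, independent of $(A,B)$.

Fix $(A,B)$ in the event of (1). Write $A=\|A\|_F\,O\operatorname{diag}(\sqrt{d_j})F$, where $O$ is orthogonal, $F$ has orthonormal rows and $d$ is a probability vector. Decompose $B$ likewise, with $d'$ and $F'$. Then $Q$ is at least $Q_{d,d'}$ evaluated at $G=\sqrt nFV$ and $G'=\sqrt nF'V'$.

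These two matrices are independent. Each has the law of a corner, of fixed size, of $\sqrt n$ times a Haar orthogonal matrix. Such a corner converges in total variation to a Gaussian matrix [21]. Apply Lemma 4 with $\delta/2$. For large $n$, the conditional probability of $Q>1+\varepsilon$ is then at least $\frac12e^{-(1+\delta/2)R}$, uniformly in $(A,B)$.

By (1) and Fubini's theorem, some fixed $X$ has probability at least $\frac1{10}e^{-(1+\delta/2)R}$. This is at least $e^{-(1+\delta)R}$ when $R_0$ is large enough. □

## Appendix D. Proof of Proposition 4 and Corollary 5

We use the elementary bound
$$\Lambda(t)\le\frac{t^2}{2(1-t^2/r)},\tag{25}$$
which implies $\Lambda^*(y)\ge c\min(y^2,y\sqrt r)$. An optimal triple therefore has $\eta\le C(\rho^2/m+\lambda_1\rho^4)$. Adding (7) with $k=0$ gives
$$\varepsilon\le2\rho\sqrt{2\kappa+1/m}+C(\rho^2/m+\lambda_1\rho^2+\lambda_1\rho^4).\tag{26}$$

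*Proof of Proposition 4.* Let $\Psi(x)=\omega x+x^2/m+\lambda_1x^4$. Then $\lambda_1x^j\le\Psi(x)$ for $1\le j\le4$, and
$$\Psi\big(\sqrt{cR_*/m}\big)\le4\sqrt c\,\varepsilon\qquad(0<c\le1).$$
By (26), $\varepsilon\le C\Psi(\rho)$, so $R\ge c_1R_*$. The bound $R\le R_*$ follows from (5).

For admissible $A$, (12) still holds. So does (13), up to a constant factor. Indeed, symmetrization and contraction [18] bound the $L^v$ norm of any seminorm of $A$ by a constant times its Gaussian value.

Put $v=mx^2\ge1$. Apply Hanson–Wright first to $A$, and then to $B$ given $A$. With probability at least $1-4e^{-v}$,
$$|\operatorname{tr}S/m-1|\le C(\sqrt\kappa\,x+\lambda_1x^2)\le C\Psi(x),$$
$$|Q-\operatorname{tr}S/m|\le C\big(x\|S\|_F+x^2\|S\|\big)/m\le C\Psi(x).$$
Choose $v=cR_*$ with $c$ small. If this $v$ is less than one, the claim is trivial. □

*Proof of Corollary 5.* (a) For rank one, the choice $a_1=\sqrt{1+\varepsilon}-1$ costs $c_*(\varepsilon)m$. Conversely, take any image and any triple with gain at least $\varepsilon$ and cost at most $m$. Then $b=o(1)$. Define $\bar a$ by $h(\bar a)=\sum_ih(a_i)$. As $a_i\le\bar a$,
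$$(1+\bar a+\sqrt\eta)^2\ge(1+\bar a)^2+\eta\ge1+\varepsilon-o(1).$$
Since $\prod_i(1-t^2\lambda_i)\ge1-t^2$ for $t\le1$, we have $\Lambda(1-1/m)\le\frac12\ln m$. Using $h'\le1$, the cost is at least
$$mh(\bar a)+(m-1)\sqrt\eta-\tfrac12\ln m\ge(m-1)h(\bar a+\sqrt\eta)-\tfrac12\ln m\ge(1-o(1))c_*(\varepsilon)m.$$

For (b) and (c), take an optimal triple and let $w=\sum_ih(a_i)$. By (5), $w\le\sqrt r$. By (2), $\sum_i\lambda_ia_i\le\sqrt{2w/r}+w/r=o(1)$ and $|a|\le\sqrt{2w}+w$. Consequently
$$w^2/r+b+\eta\ge\varepsilon-o(1).\tag{27}$$

(b) Here $R=o(m^2)$, so $b=o(1)$. Use (25) at $t^2=(1-\delta)r$. Then
$$R\ge mw+m\sqrt{(1-\delta)r\eta}-\frac r{2\delta}\ge\big(\sqrt{1-\delta}-o(1)\big)m\sqrt{\varepsilon r}.$$
Let $\delta\to0$ and compare with (5).

(c) The choice $b=\varepsilon$ gives $R\le m^2h(\varepsilon)/2\le m^2/4$. Hence $w\le m/4$, and so $mw\ge4m^2w^2/r$. An optimal triple has $\eta\le1$, and (25) at $t=m\sqrt\eta/2$ gives $\Lambda^*(m\sqrt\eta)\ge m^2\eta/3$. Thus
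$$R\ge\frac{m^2}2\Big(h(b)+\frac12\big(w^2/r+\eta\big)\Big).$$
Since $h'\le1/2$ on $[0,1]$, (27) completes the proof.

(d) By (6), $\rho\le\varepsilon/\omega$. The assumptions then give $\rho^2/m=o(\varepsilon)$ and $\lambda_1\rho^4=o(\varepsilon)$. Also $\lambda_1\rho^2=(\lambda_1\rho)^{2/3}(\lambda_1\rho^4)^{1/3}=o(\varepsilon)$. The claim follows from (26) and (5). □
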